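\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{cond}[theo]{Condition}
\setlist[enumerate]{label=\textup{(\alph*)},itemsep=1pt,topsep=3pt}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hell}{\mathscr{H}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}

\title{Empirical Bayes inference for block maxima:\\
a short proof of posterior contraction and asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

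\begin{document}
\maketitle

\begin{abstract}
Padoan and Rizzelli established contraction rates and a Bernstein--von Mises
theorem for the empirical Bayes posterior obtained by fitting a generalised
extreme value distribution to block maxima of independent and identically
distributed data. We give a short, self-contained proof under their
second-order von Mises, block-size and prior conditions. Their assumption of a
bounded density ratio is not needed. Contraction, in both parameter and
Hellinger distance, is proved with the original exponential bounds for every
tail index $\gamma_0>-1$. Asymptotic normality is proved for $\gamma_0>-1/2$
and for location and scale kernels that are continuous at $0$ and $1$,
respectively; neither restriction can be dropped. The proof consists of a
change of variables to the Gumbel scale and an averaging argument based on the
Dvoretzky--Kiefer--Wolfowitz inequality.
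\end{abstract}

\section{Introduction}

In the \emph{Block Maxima} (BM) method, a sample is cut into $k$ blocks of size
$m$ and a Generalised Extreme Value (GEV) distribution is fitted to the $k$
maxima. A Bayesian analysis of this method meets two obstacles. The first is
misspecification: the maxima have a GEV law only in the limit $m\to\infty$. The
second is the GEV likelihood itself, whose support moves with the parameter and
whose behaviour far from the true parameter is hard to describe.

\citet{pr22} overcame both obstacles for a class of data-dependent priors.
Their main results, Theorems 3.3 and 3.4, say that the posterior mass at
distance more than $C_k/\sqrt k$ from the truth is at most $e^{-cC_k^2}$, and
that the posterior is asymptotically normal in total variation. (We follow the
statements and numbering of the arXiv version of April 2022.) Their argument
combines a contiguity theorem, the construction of tests, and the likelihood
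expansions of \citet{df19}, which rest in turn on a weighted approximation of
the quantile process of the maxima. A second route is taken by \citet{cpr25},
in the spirit of the work of \citet{dpr23} on threshold exceedances. It uses the
quantile process, uniform convergence of the observed information, and local
and global upper bounds on the likelihood. It is confined to shape parameters
above $-1/2$, but it covers time series and avoids the density assumptions of
\citet{pr22}. For exact GEV samples, \citet{zs21} prove posterior normality by
estimating the integrated likelihood on five separate regions of the parameter
space.

In this article we prove the two theorems of \citet{pr22} without the quantile
process, second derivatives of the likelihood, global likelihood bounds or a
preliminary consistency result. There are two main steps.

The first step writes a block maximum and a GEV variable as functions of a
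standard Gumbel variable. On this scale their log-likelihood ratio is an
explicit sum of three small terms. One estimate of this sum gives contiguity,
the Hellinger approximation rate and, for $\gamma_0>-1/2$, local asymptotic
normality.

The second step deals with the whole parameter space at once. If the parameter
is drawn from the prior, a posterior draw is as close to the empirical
distribution, in law, as the true parameter is. The latter distance is
sub-Gaussian whatever the model. Averaging then provides one GEV law, within
$O(k^{-1/2})$ of the target, under which the posterior has sub-Gaussian tails,
and contiguity carries this over to the block maxima. Because the average is
taken with a flat prior on the location, we are free to align the endpoint of
that GEV law with the true endpoint. So the same argument covers the irregular
range $-1<\gamma_0\le-1/2$. Only the Hellinger bound in that range needs an
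additional step, which uses log-concavity.

Several ingredients are classical. Averaging over a small prior neighbourhood
and then invoking contiguity is Le Cam's device; see \citet[Section
10.2]{vdv98}, where the empirical distribution function is also used for
testing, and the general treatment in \citet{kleijn21}. The passage from local
asymptotic normality to the Bernstein--von Mises theorem also follows Le Cam.
The flat location prior goes back to \citet{pitman39}, and the recovery of the
shape from three quantiles to \citet{pickands75}. The quantile representation
of block maxima is standard \citep{df19,bdv21}. Total variation rates under von
Mises conditions appear in \citet{dhr96}, and local asymptotic normality of the
GEV family is known from \citet{bs17}. Our contribution is the direct estimate
of the first step and the way it is combined with these devices.

Section \ref{sec:background} describes the model and the procedure. Section
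\ref{sec:theory} states the results and compares their hypotheses with the
original ones. All proofs are in Appendix \ref{sec:proofs}.

\section{Background}\label{sec:background}

\subsection{Setting and notation}

For $\theta=(\gamma,\mu,\sigma)\in\Theta=(-1,\infty)\times\Real\times(0,\infty)$,
let
$$
G_\theta(x)=\exp\bigl\{-(1+\gamma(x-\mu)/\sigma)_+^{-1/\gamma}\bigr\}
$$
be the GEV distribution function, defined by continuity at $\gamma=0$, and let
$g_\theta$ be its density. We often write $\theta=(\psi,\mu)$, with
$\psi=(\gamma,\sigma)$.

Let $X_1,\ldots,X_{mk}$ be independent with an absolutely continuous
distribution $F_0$ in the max-domain of attraction with tail index
$\gamma_0>-1$. Let $M_{m,1},\ldots,M_{m,k}$ be the maxima of $k$ disjoint
blocks of size $m$, where $m=m_k\to\infty$ as $k\to\infty$. Put
$V_0(t)=F_0^{\leftarrow}(e^{-1/t})$. Under Condition \ref{cond:data} below we
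use the norming constants $b_{m,0}=V_0(m)$ and $a_{m,0}=mV_0'(m)$, as in
\citet{pr22}. The normalised maxima
$$
Y_i=(M_{m,i}-b_{m,0})/a_{m,0},\qquad i=1,\ldots,k,
$$
have common density $f_k$ and joint law $P_k$. Their limit distribution is
$G_{\theta_0}$, where $\theta_0=(\gamma_0,0,1)$, and we set
$\psi_0=(\gamma_0,1)$. The law of $k$ independent draws from $G_\theta$ is
$Q_{k,\theta}$, with expectation $\E_\theta$.

We write $P_k\triangleleft Q_k$ for contiguity: $Q_k(E_k)\to0$ implies
$P_k(E_k)\to0$. A statistic that is $o_p(1)$ or $O_p(1)$ under $Q_k$ is then so
under $P_k$. The Hellinger distance is given by
$\hell(f,g)^2=\int(\sqrt f-\sqrt g)^2$, and $|\cdot|$ is the Euclidean norm.
The letter $K$ denotes a finite positive constant that does not depend on $k$
and may change from line to line. Inequalities involving $k$ are meant for all
large $k$.

Besides textbook probability, we use two results.
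\begin{itemize}[itemsep=1pt,topsep=3pt]
\item \emph{Potter's bounds} \citep[Proposition B.1.9]{dhf06}. If $h>0$ is
regularly varying with index $\rho$ and $\zeta>0$, there is $t_0$ such that
$h(te^w)/h(t)\le2e^{\rho w+\zeta|w|}$ whenever $t,te^w\ge t_0$. In particular,
$h(t)\ge t^{\rho-1}$ for large $t$.
\item \emph{The Dvoretzky--Kiefer--Wolfowitz inequality} \citep{massart90}. If
$\widehat F_k$ is the empirical distribution function of $k$ independent draws
from $G$ and $\Delta=\sqrt k\|\widehat F_k-G\|_\infty$, then
$\Prob(\Delta>t)\le2e^{-2t^2}$ for all $t>0$. Integrating gives
\begin{equation}\label{eq:dkw}
\E\, e^{\Delta^2}\le3.
\end{equation}
\end{itemize}

\subsection{Inference}

The prior of \citet{pr22} on the shape $\gamma$, location $b$ and scale $a$ of
the unnormalised maxima is built from three fixed probability densities
$\pi_{\rm sh},\pi_{\rm loc},\pi_{\rm sc}$ and from estimators
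$\widehat b_{m,k},\widehat a_{m,k}$ of the norming constants. We express it in
the normalised parameter
$$
\theta=(\gamma,\mu,\sigma)=\bigl(\gamma,\,(b-b_{m,0})/a_{m,0},\,a/a_{m,0}\bigr).
$$
With $\widehat\mu=(\widehat b_{m,k}-b_{m,0})/a_{m,0}$ and
$\widehat\sigma=\widehat a_{m,k}/a_{m,0}$, the prior density and the posterior
become
\begin{gather*}
\pi_k(\theta)=\frac1{\widehat\sigma^{2}}\,\pi_{\rm sh}(\gamma)\,
\pi_{\rm loc}\Bigl(\frac{\mu-\widehat\mu}{\widehat\sigma}\Bigr)\,
\pi_{\rm sc}\Bigl(\frac{\sigma}{\widehat\sigma}\Bigr),\\
\Psi_k(B)=\frac{\int_BL_k(\theta)\pi_k(\theta)\diff\theta}
{\int_\Theta L_k(\theta)\pi_k(\theta)\diff\theta},\qquad
L_k(\theta)=\prod_{i=1}^kg_\theta(Y_i).
\end{gather*}
This is only a change of coordinates. Hellinger distances are unaffected by the
affine normalisation of the data.

\section{Theory for Empirical Bayes Inference}\label{sec:theory}

\subsection{Block maxima distribution: contiguity}

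\begin{cond}\label{cond:data}
The distribution $F_0$ and the block size satisfy:
\begin{enumerate}
\item $V_0$ is twice differentiable, $A(t):=tV_0''(t)/V_0'(t)-\gamma_0+1$ tends
to $0$ as $t\to\infty$, and $|A|$ is regularly varying with index $\rho\le0$;
\item $\sqrt k\,A(m)=O(1)$.
\end{enumerate}
We also allow the \emph{exact case} $F_0=G_{\theta_0}$, in which $A\equiv0$ and
$f_k=g_{\theta_0}$.
\end{cond}

This is implied by assumptions (a) and (b) in Theorem 3.1 of \citet{pr22}.
Their assumption (c), which bounds a ratio of densities, plays no role here.

\begin{theo}\label{theo:contiguity}
Assume Condition \ref{cond:data}. Let $\theta_k=(\psi_k,\mu_k)$ be
deterministic, with $|\psi_k-\psi_0|=O(k^{-1/2})$, and suppose that either
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\gamma_0>-1/2$ and $\mu_k=O(k^{-1/2})$, or
\item $\gamma_0<0$ and $G_{\theta_k}$ has the same right endpoint as the law of
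$Y_1$.
\end{enumerate}
Then $P_k\triangleleft Q_{k,\theta_k}$ and
$\hell(f_k,g_{\theta_k})=O(k^{-1/2})$. Moreover, $\mu_k=O(k^{-1/2})$ in case
\textup{(ii)} as well.
\end{theo}

What matters below is that every sequence $\psi_k$ at distance $O(k^{-1/2})$
from $\psi_0$ is allowed. The sequence we need is produced by an averaging
argument and is not explicit.

\subsection{GEV parameters: contraction and asymptotic normality}

\begin{cond}\label{cond:prior}
The prior satisfies:
\begin{enumerate}
\item $\pi_{\rm sh}$ is positive and continuous near $\gamma_0$;
\item $\pi_{\rm sc}$ is bounded away from zero near $1$, and there are
$\eta\in(0,1)$ and a continuous integrable function $u_{\rm sc}$ such that
$\pi_{\rm sc}(x/t)\le u_{\rm sc}(x)$ for all $x>0$ and $|t-1|<\eta$;
\item $\pi_{\rm loc}$ is bounded, and bounded away from zero near $0$;
\item $\widehat\mu=o_p(1)$ and $\widehat\sigma=1+o_p(1)$.
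\end{enumerate}
\end{cond}

Parts (a), (b) and (d) are those of Condition 3.2 in \citet{pr22}, and part (c)
is weaker than theirs. Indeed, their envelope condition (c.2) gives
$\pi_{\rm loc}(y)\le u_{\rm loc}(y+t)$ for $|t|<\eta$, with $u_{\rm loc}$
integrable on $\Real$, and integration in $t$ shows that $\pi_{\rm loc}$ is
bounded. Here we read (c.2) on the whole real line, where $u_{\rm loc}$ is
defined, taking its ``$x>0$'' to be a misprint.

\begin{theo}\label{theo:contraction}
Let $\gamma_0>-1$ and assume Conditions \ref{cond:data} and \ref{cond:prior}.
There is $c>0$ such that
\begin{equation}\label{eq:moment}
\int_\Theta\exp\bigl\{ck\,(1\wedge|\theta-\theta_0|^2)\bigr\}\diff\Psi_k(\theta)=O_p(1).
\end{equation}
Moreover, there are $c_1,c_2>0$ such that, if $C_k\to\infty$, $C_k=o(\sqrt k)$
and $\epsilon_k=C_k/\sqrt k$, then with probability tending to $1$:
\begin{enumerate}
\item $\Psi_k(\theta:\|\theta-\theta_0\|_1>\epsilon_k)\le e^{-c_1C_k^2}$;
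\item $\Psi_k(\theta:\hell(g_\theta,f_k)>\epsilon_k)\le e^{-c_2C_k^2}$.
\end{enumerate}
\end{theo}

Parts (a) and (b) are the conclusions of Theorem 3.3 of \citet{pr22}. For the
next result, let $\dot l(x)$ be the gradient of $\theta\mapsto\log g_\theta(x)$
at $\theta_0$, set to zero where $g_{\theta_0}(x)=0$. The score and the Fisher
information in the normalised parameter are
$$
S_k=\frac1{\sqrt k}\sum_{i=1}^k\dot l(Y_i),\qquad
I_0=\int\dot l(x)\,\dot l(x)^\top g_{\theta_0}(x)\diff x.
$$

\begin{theo}\label{theo:bvm}
Assume Conditions \ref{cond:data} and \ref{cond:prior}. Suppose that
$\gamma_0>-1/2$, that $\pi_{\rm loc}$ is continuous at $0$ and that
$\pi_{\rm sc}$ is continuous at $1$. Then $I_0$ is finite and nonsingular, and
$$
\sup_{B\in\mathcal B(\Real^3)}
\bigl|\Psi_k\bigl(\theta:\sqrt k(\theta-\theta_0)\in B\bigr)
-\mathcal N(B;I_0^{-1}S_k,I_0^{-1})\bigr|=o_p(1).
$$
\end{theo}

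This is Theorem 3.4 of \citet{pr22}. The restriction on $\gamma_0$ and the
continuity requirement are not printed there, but the statement needs them.
For $-1<\gamma_0\le-1/2$ the location score is not square integrable, so $I_0$
does not exist. As for continuity, take
$\pi_{\rm loc}(x)\propto(1+\ind\{x>0\})e^{-x^2/2}$, a continuous
$\pi_{\rm sc}$, and the empirical $e^{-1}$-quantile of the maxima as
$\widehat b_{m,k}$. Then $\sqrt k\,\widehat\mu=O_p(1)$ by contiguity. The
posterior is the one for the Gaussian kernel, reweighted by a factor $2$ on
$\{\mu>\widehat\mu\}$. The approximating normal law gives this half-space a
mass $p_k$ that stays away from $0$ and $1$ in probability. By Theorem
\ref{theo:bvm} for the Gaussian kernel, the reweighted posterior gives it mass
$2p_k/(1+p_k)+o_p(1)$. So the conclusion fails for this prior.

\appendix
\section{Proofs}\label{sec:proofs}

Let $W,W_1,W_2,\ldots$ be independent standard Gumbel variables, with density
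$\varphi(w)=\exp(-w-e^{-w})$. Define
$$
q_\theta(w)=\mu+\sigma\int_0^we^{\gamma s}\diff s,\qquad
q_k(w)=\frac{V_0(me^w)-V_0(m)}{mV_0'(m)}.
$$
These are the quantiles of $G_\theta$ and of $Y_1$ at level $\exp(-e^{-w})$.
Hence $q_\theta(W)$ has law $G_\theta$, and $(q_k(W_i))_{i\le k}$ has law $P_k$.

\subsection{Separation of GEV distributions}

\begin{lem}\label{lem:sep}
There is $c_0>0$ such that, for all $\theta\in\Theta$ and all $\theta'$ of the
form $(\psi_0,t)$,
$$
\hell(g_\theta,g_{\theta'})\ge\|G_\theta-G_{\theta'}\|_\infty
\ge c_0\,(1\wedge|\theta-\theta'|).
$$
\end{lem}

\begin{proof}
The first inequality holds because $\hell$ dominates the total variation
distance. For the second we may translate so that $\theta'=\theta_0$. Put
$d=\|G_\theta-G_{\theta_0}\|_\infty$ and $x_j=q_\theta(j)$ for $j=-1,0,1$. Then
$|G_{\theta_0}(x_j)-\exp(-e^{-j})|\le d$. The quantile function of
$G_{\theta_0}$ is smooth on $(0,1)$, so $|x_j-q_{\theta_0}(j)|\le Kd$ if $d$ is
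small. The formulas
$$
\mu=x_0,\qquad \gamma=\log\frac{x_1-x_0}{x_0-x_{-1}},\qquad
\sigma=\frac{x_1-x_0}{\int_0^1e^{\gamma s}\diff s}
$$
show that $\theta$ is a smooth function of $(x_{-1},x_0,x_1)$. Thus there is
$d_0>0$ such that $d\le d_0$ implies $|\theta-\theta_0|\le Kd$. Take
$c_0=\min(d_0,1/K)$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:contiguity}}

Let $J_k=(-2\log\log k,\ \log(k\log k))$. We have
$\Prob(W\notin J_k)=o(1/k)$, and this remains true if $J_k$ is shortened by $1$
at each end. Call a sequence of functions $u_k$ \emph{small} if, for some
$\omega\in(0,1/2)$ and $\kappa>0$,
\begin{equation}\label{eq:small}
|u_k(w)|\le Kk^{-1/2}(e^{\omega w}+e^{-\kappa w}),\qquad w\in J_k.
\end{equation}
A small sequence tends to zero uniformly on $J_k$, and it remains small after
multiplication by $e^{-w}$. Also, $e^{\omega W}+e^{-\kappa W}$ is square
integrable. We shall show that
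$$
\ell_k(w):=\log\frac{g_{\theta_k}(q_k(w))}{f_k(q_k(w))}\quad(w\in J_k),
\qquad \ell_k(w):=0\quad(w\notin J_k),
$$
is small. Write $\gamma_0^-=\max(-\gamma_0,0)$. Fix $\zeta\in(0,1/4)$ such that
$\gamma_0^-+3\zeta<1/2$ in case (i), and $3\zeta<|\gamma_0|$ in case (ii).

\medskip\noindent\emph{Step 1: derivatives of the quantile functions.}
Outside the exact case, $m^{\rho-1}\le|A(m)|\le Kk^{-1/2}$, so
$\log k=O(\log m)$. Hence $me^w\to\infty$ uniformly over $w>\inf J_k$. For such
$w$, the definition of $A$ gives $(\log q_k')'(w)=\gamma_0+A(me^w)$. As
$q_k'(0)=1$,
$$
B_k(w):=\log\frac{q_k'(w)}{q_{\theta_k}'(w)}
=-\log\sigma_k+(\gamma_0-\gamma_k)w+\int_0^wA(me^s)\diff s.
$$
By Potter's bounds, $|B_k(w)|\le Kk^{-1/2}(e^{\zeta w}+e^{-\kappa w})$ for all
$w>\inf J_k$, with $\kappa=|\rho|+\zeta$. In the exact case the integral
vanishes and the same bound holds with $\kappa=\zeta$. In particular $B_k\to0$
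uniformly on $J_k$. Since $A\to0$, we also have $|B_k(w)|\le\zeta(1+w)$ for
$w\ge0$. From $|e^B-1|\le|B|e^{|B|}$ we obtain
\begin{equation}\label{eq:B}
|e^{B_k(w)}-1|\le Kk^{-1/2}(e^{2\zeta w}+e^{-\kappa w}),\qquad w>\inf J_k.
\end{equation}

\medskip\noindent\emph{Step 2: the quantile functions.}
Let $R_k=(q_k-q_{\theta_k})/q_{\theta_k}'$, so that $R_k(0)=-\mu_k/\sigma_k$.
Integrating $q_k'-q_{\theta_k}'=q_{\theta_k}'(e^{B_k}-1)$ from $0$ gives
\begin{equation}\label{eq:R}
R_k(w)=R_k(0)e^{-\gamma_kw}+\int_0^we^{\gamma_k(s-w)}(e^{B_k(s)}-1)\diff s.
\end{equation}
In case (i), \eqref{eq:B} and \eqref{eq:R} yield
$|R_k(w)|\le Kk^{-1/2}e^{(\gamma_0^-+3\zeta)w}$ for $w\ge0$. In case (ii),
$q_k(\infty)=q_{\theta_k}(\infty)<\infty$, so we can integrate from infinity
instead:
$$
|R_k(w)|=\Bigl|\int_w^\infty e^{\gamma_k(s-w)}(e^{B_k(s)}-1)\diff s\Bigr|
\le Kk^{-1/2}e^{2\zeta w},\qquad w\ge0.
$$
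At $w=0$ this proves $\mu_k=O(k^{-1/2})$. In both cases, \eqref{eq:R} now gives
$|R_k(w)|\le Kk^{-1/2}e^{(\kappa+|\gamma_0|+1)|w|}$ for negative $w\in J_k$.
So $R_k$ is small.

\medskip\noindent\emph{Step 3: the likelihood ratio.}
On $J_k$ put $D_k=\gamma_k^{-1}\log(1+\gamma_kR_k)$, read as $R_k$ if
$\gamma_k=0$. Then $D_k$ is small and
\begin{equation}\label{eq:shift}
q_k(w)=q_{\theta_k}(w+D_k(w)),\qquad w\in J_k.
\end{equation}
Since $f_k\circ q_k=\varphi/q_k'$ on $J_k$ and
$g_\theta\circ q_\theta=\varphi/q_\theta'$, it follows that
$$
\ell_k(w)=B_k(w)-(1+\gamma_k)D_k(w)+e^{-w}\bigl(1-e^{-D_k(w)}\bigr),\qquad w\in J_k.
$$
Each term is small, so $\ell_k$ is small. In particular $\sup|\ell_k|\to0$ and
$k\,\E\ell_k(W)^2=O(1)$.

By \eqref{eq:shift}, the interval $q_k(J_k)$ contains the image under
$q_{\theta_k}$ of the shortened $J_k$. Therefore
$$
\E\,e^{\ell_k(W)}=\int_{q_k(J_k)}g_{\theta_k}(x)\diff x+\Prob(W\notin J_k)=1+o(1/k).
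$$
Expanding the exponential gives
$k\,\E\ell_k(W)=-\frac k2\E\ell_k(W)^2+o(1)$. Take $Y_i=q_k(W_i)$. With
probability tending to one, $W_1,\ldots,W_k$ all lie in $J_k$. Hence
$\Lambda_k=\prod_{i\le k}(g_{\theta_k}/f_k)(Y_i)$ satisfies
\begin{equation}\label{eq:lr}
\log\Lambda_k=\sum_{i=1}^k\{\ell_k(W_i)-\E\ell_k(W)\}-\frac k2\,\E\ell_k(W)^2+o_p(1)=O_p(1).
\end{equation}
For every event $E$ and every $\delta>0$ we have
$P_k(E)\le P_k(\Lambda_k<\delta)+Q_{k,\theta_k}(E)/\delta$, so \eqref{eq:lr}
gives contiguity. It also shows that
\begin{equation}\label{eq:affinity}
\E\,\Lambda_k^{1/2}=\bigl\{1-\hell(f_k,g_{\theta_k})^2/2\bigr\}^k
\end{equation}
is bounded away from zero, which gives the Hellinger rate. \qed

\medskip
The exact case of this proof supplies the regularity of the GEV family that we
need.

\begin{cor}\label{cor:gev}
\leavevmode
\begin{enumerate}
\item If $\gamma_0>-1/2$, then
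$\hell(g_\theta,g_{\theta_0})\le K|\theta-\theta_0|$ for all $\theta$. If
$\gamma_0<0$, then $\hell(g_\theta,g_{\theta_0})\le K|\psi-\psi_0|$ whenever
$G_\theta$ and $G_{\theta_0}$ have the same right endpoint.
\item If $\gamma_0>-1/2$, then $\dot l$ has mean zero under $G_{\theta_0}$,
$I_0$ is finite and nonsingular, and for each $h\in\Real^3$, under
$Q_{k,\theta_0}$,
$$
\log\frac{L_k(\theta_0+h/\sqrt k)}{L_k(\theta_0)}
=h^\top S_k-\tfrac12h^\top I_0h+o_p(1).
$$
\end{enumerate}
\end{cor}

\begin{proof}
(a) Suppose that $\hell(g_{\theta^{(j)}},g_{\theta_0})/d_j\to\infty$, where
$d_j=|\theta^{(j)}-\theta_0|$ or $d_j=|\psi^{(j)}-\psi_0|$, respectively. Then
$d_j\to0$, and we may assume that $k_j=\lfloor d_j^{-2}\rfloor$ is strictly
increasing. Setting $\theta_{k_j}=\theta^{(j)}$, and $\theta_k=\theta_0$ for
all other $k$, contradicts the exact case of Theorem \ref{theo:contiguity}.

(b) Take $\theta_k=\theta_0+h/\sqrt k$ in the exact case. Then
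$\sqrt k\,\ell_k(W)\to h^\top\dot l(q_{\theta_0}(W))$ pointwise, and also in
$L^2$ by \eqref{eq:small} and dominated convergence. The limit has mean zero
because $k\,\E\ell_k(W)=O(1)$. Thus $I_0$ is finite,
$k\,\E\ell_k(W)^2\to h^\top I_0h$, and the centred sum in \eqref{eq:lr} differs
from $h^\top S_k$ by a centred variable whose variance tends to zero. This
proves the expansion. If $h^\top I_0h=0$, then $\Lambda_k\to1$ in probability.
Fatou's lemma and \eqref{eq:affinity} then give
$\sqrt k\,\hell(g_{\theta_0},g_{\theta_k})\to0$, so $h=0$ by Lemma
\ref{lem:sep}.
\end{proof}

\subsection{Proof of Theorem \ref{theo:contraction}}

\noindent\emph{Step 1: a flat prior on the location.}
Let $\nu(\psi)=\pi_{\rm sh}(\gamma)u_{\rm sc}(\sigma)$. This function is
integrable, and it is positive and continuous at $\psi_0$. For data
$x\in\Real^k$, consider the auxiliary posterior
$$
\Psi_k^*(\mathrm d\theta)\propto\prod_{i=1}^kg_\theta(x_i)\,\nu(\psi)\diff\psi\diff\mu .
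$$
Call a measurable function $u(x,\psi,\mu)\ge0$ \emph{invariant} if
$u(x+t\one,\psi,\mu+t)=u(x,\psi,\mu)$ for all $t$, where $\one=(1,\ldots,1)$.
Its posterior mean $\bar u(x)=\int u(x,\theta)\diff\Psi_k^*(\theta)$ is
invariant too. Writing $Y$ for the data vector, we claim that
\begin{equation}\label{eq:pitman}
\int\E_{(\psi,0)}[\bar u(Y)]\,\nu(\psi)\diff\psi
=\int\E_{(\psi,0)}[u(Y,\psi,0)]\,\nu(\psi)\diff\psi.
\end{equation}
To see this, put
$N_u(x)=\int u(x,\theta)\prod_ig_\theta(x_i)\,\nu(\psi)\diff\theta$. The
substitution $x=(0,y)-\mu\one$, with $y\in\Real^{k-1}$, has unit Jacobian and
turns the right side of \eqref{eq:pitman} into $\int N_u(0,y)\diff y$. Taking
$u=1$ shows that the invariant function $N_1$ is finite almost everywhere. It
is positive because, for each $\psi$, the likelihood is positive on a half-line
of values of $\mu$. So $\Psi_k^*$ is well defined almost everywhere and
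$\bar u=N_u/N_1$. Finally $N_{\bar u}=\bar uN_1=N_u$, which proves
\eqref{eq:pitman}.

\medskip\noindent\emph{Step 2: averaging.}
Let $\widehat F_k$ be the empirical distribution function of the data, and set
$$
\Delta(\theta)=\sqrt k\,\|\widehat F_k-G_\theta\|_\infty,\qquad
\Delta_*=\inf_{t\in\Real}\Delta(\psi_0,t),\qquad
u=\exp\bigl\{(\Delta(\theta)^2-\Delta_*^2)/2\bigr\}.
$$
The function $u$ is invariant. By Lemma \ref{lem:sep},
$\Delta(\theta)+\Delta_*\ge c_0\sqrt k\,(1\wedge|\psi-\psi_0|)$. With
$c=c_0^2/4$ this gives
$$
u=e^{\Delta(\theta)^2}e^{-(\Delta(\theta)^2+\Delta_*^2)/2}
\le e^{\Delta(\theta)^2}e^{-ck(1\wedge|\psi-\psi_0|^2)}.
$$
As $\psi$ is two-dimensional, \eqref{eq:pitman} and \eqref{eq:dkw} imply
$$
\int\E_{(\psi,0)}[\bar u]\,\nu(\psi)\diff\psi
\le3\int e^{-ck(1\wedge|\psi-\psi_0|^2)}\nu(\psi)\diff\psi\le K/k.
$$
The disc $|\psi-\psi_0|\le k^{-1/2}$ has $\nu$-mass at least $1/(Kk)$. It
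therefore contains a point $\psi_k$ with $\E_{(\psi_k,0)}[\bar u]\le K$. By
invariance, $\E_{(\psi_k,\mu)}[\bar u]\le K$ for every $\mu$.

Define $\mu_k(\psi)=0$ if $\gamma_0>-1/2$. Otherwise, for $\psi$ near $\psi_0$,
define $\mu_k(\psi)=q_k(\infty)+\sigma/\gamma$, the location that aligns the
right endpoints. Theorem \ref{theo:contiguity} applies to
$(\psi_k,\mu_k(\psi_k))$, so $\bar u=O_p(1)$ under $P_k$. It also applies to
$\theta_k^\circ=(\psi_0,\mu_k(\psi_0))$, so by \eqref{eq:dkw}
$$
T_k:=\Delta(\theta_k^\circ)+c_0\sqrt k\,|\theta_k^\circ-\theta_0|=O_p(1)
\quad\text{under }P_k.
$$
Now $\Delta_*\le T_k$, and Lemma \ref{lem:sep} with $\theta'=\theta_k^\circ$
gives $c_0\sqrt k\,(1\wedge|\theta-\theta_0|)\le\Delta(\theta)+T_k$. Hence
\begin{equation}\label{eq:momentstar}
\int e^{ck(1\wedge|\theta-\theta_0|^2)}\diff\Psi_k^*(\theta)
\le\int e^{(\Delta(\theta)^2+T_k^2)/2}\diff\Psi_k^*(\theta)
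\le e^{T_k^2}\,\bar u=O_p(1).
\end{equation}

\medskip\noindent\emph{Step 3: the data-dependent prior.}
By Condition \ref{cond:prior}, with probability tending to one we have
$\pi_k\le K\nu$ on $\Theta$ and $\pi_k\ge\nu/K$ on a fixed neighbourhood $U$ of
$\theta_0$. By \eqref{eq:momentstar}, $\Psi_k^*(U)\to1$ in probability. So,
with probability tending to one,
\begin{equation}\label{eq:dom}
\Psi_k(B)\le K\,\Psi_k^*(B)\quad\text{for all Borel sets }B.
\end{equation}
This proves \eqref{eq:moment}. Markov's inequality then gives, for each fixed
$r>0$,
\begin{equation}\label{eq:tail}
\Psi_k(|\theta-\theta_0|>r\epsilon_k)\le O_p(1)\,e^{-cr^2C_k^2}.
\end{equation}
Since $C_k\to\infty$, part (a) follows with $r=1/\sqrt3$ and $c_1=c/4$. If
$\gamma_0>-1/2$, part (b) follows too, because
$\hell(g_\theta,f_k)\le K|\theta-\theta_0|+Kk^{-1/2}$ by Theorem
\ref{theo:contiguity} and Corollary \ref{cor:gev}(a).

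\medskip\noindent\emph{Step 4: part (b) for $-1<\gamma_0\le-1/2$.}
For $\psi$ near $\psi_0$, replace $\mu$ by the endpoint error
$t=\mu-\mu_k(\psi)$, and write $g_{\psi,t}$ and $L(\psi,t)$ for the density and
the likelihood. Thus $g_{\psi_0,0}=g_{\theta_k^\circ}$. The function
$t\mapsto\hell(g_{\psi_0,t},g_{\psi_0,0})$ is continuous and even, vanishes at
$0$ and tends to $\sqrt2$ at infinity. Let $\delta_k$ be the smallest positive
$t$ at which it equals $\epsilon_k/2$. By Lemma \ref{lem:sep},
$\delta_k\le K\epsilon_k$. If $|\psi-\psi_0|\le r\epsilon_k$ and
$|t|\le\delta_k$, then Corollary \ref{cor:gev}(a), after a translation, and
Theorem \ref{theo:contiguity} give
\begin{align*}
\hell(g_{\psi,t},f_k)
&\le\hell(g_{\psi,t},g_{\psi_0,t})+\hell(g_{\psi_0,t},g_{\psi_0,0})+\hell(g_{\psi_0,0},f_k)\\
&\le Kr\epsilon_k+\epsilon_k/2+Kk^{-1/2}\le\epsilon_k,
\end{align*}
provided $r>0$ is small. In view of \eqref{eq:dom} and \eqref{eq:tail}, it
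suffices to find such an $r$, and a constant $c'>0$, for which
\begin{equation}\label{eq:goal}
\Psi_k^*(|\psi-\psi_0|\le r\epsilon_k,\ |t|>\delta_k)\le e^{-c'C_k^2}
\end{equation}
with probability tending to one.

Put $Z_i=q_k(\infty)-Y_i>0$, $\alpha=-1/\gamma$ and
$\tau=(|\gamma|/\sigma)^\alpha$. For $\psi$ near $\psi_0$, $\alpha$ stays in a
compact subset of $(1,3)$. The likelihood
$$
L(\psi,t)=\prod_{i=1}^k\alpha\tau\,(Z_i+t)_+^{\alpha-1}\exp\{-\tau(Z_i+t)_+^\alpha\}
$$
is therefore log-concave in $t$. Under $Q_{k,\theta_k^\circ}$ the $Z_i$ are
independent with a fixed Weibull law, and
$\{L(\psi_0,\pm\delta_k)/L(\psi_0,0)\}^{1/2}$ has mean
$(1-\epsilon_k^2/8)^k\le e^{-C_k^2/8}$. By the law of large numbers, Markov's
inequality and contiguity, with $P_k$-probability tending to one,
\begin{equation}\label{eq:event}
\sum_{i=1}^k(1+Z_i^2)\le Kk,\qquad
\log\frac{L(\psi_0,\pm\delta_k)}{L(\psi_0,0)}\le-\frac{C_k^2}8.
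\end{equation}
Work on this event and let $t=\pm\delta_k$. If some $Z_i+t\le0$, then
$L(\psi,t)=0$ for all $\psi$. Otherwise
$$
\frac1{\alpha-1}\log\frac{L(\psi,t)}{L(\psi,0)}
=\sum_{i=1}^k\log\Bigl(1+\frac t{Z_i}\Bigr)
-\sum_{i=1}^k\int_{Z_i}^{Z_i+t}\frac{\alpha\tau}{\alpha-1}\,z^{\alpha-1}\diff z.
$$
The first sum does not depend on $\psi$, and the $\psi$-gradient of the
integrand is bounded by $K(1+z^2)$. So, for $|\psi-\psi_0|\le r\epsilon_k$, the
right side differs from its value at $\psi_0$ by at most
$Kk\delta_kr\epsilon_k\le KrC_k^2$. Its value at $\psi_0$ is at most
$-C_k^2/8$, by \eqref{eq:event} and because $0<\alpha-1\le1$ there. For small
$r$ we conclude that there is $c'>0$ with
$$
L(\psi,\pm\delta_k)\le e^{-c'C_k^2}L(\psi,0)
\quad\text{whenever }|\psi-\psi_0|\le r\epsilon_k.
$$
By log-concavity, $L(\psi,\pm(s+\delta_k))\le e^{-c'C_k^2}L(\psi,\pm s)$ for
these $\psi$ and all $s\ge0$. Integrating against
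$\nu(\psi)\diff\psi\diff s$ and adding the two signs gives \eqref{eq:goal}.
\qed

\subsection{Proof of Theorem \ref{theo:bvm}}

Put $\Lambda_k(h)=L_k(\theta_0+h/\sqrt k)/L_k(\theta_0)$ and
$\widetilde\Lambda_k(h)=\exp(h^\top S_k-h^\top I_0h/2)$. We first work under
$Q_{k,\theta_0}$. By Corollary \ref{cor:gev}(b) and the central limit theorem,
$S_k$ converges in law to $\mathcal N(0,I_0)$, and $\Lambda_k(h)$ converges in
law to a variable with mean one. Since $\Lambda_k(h)\ge0$ has mean at most one,
it is uniformly integrable. So for fixed $h$ and $T$,
$$
\E_{\theta_0}\bigl[\,|\Lambda_k(h)-\widetilde\Lambda_k(h)|\,\ind\{|S_k|\le T\}\bigr]\to0,
$$
and this expectation is at most $1+e^{T|h|}$. Integrate over $|h|\le R$ using
dominated convergence, and then let $T\to\infty$. For every $R>0$ we obtain
\begin{equation}\label{eq:L1}
\int_{|h|\le R}|\Lambda_k(h)-\widetilde\Lambda_k(h)|\diff h=o_p(1),\qquad S_k=O_p(1).
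\end{equation}
By Theorem \ref{theo:contiguity}, \eqref{eq:L1} also holds under $P_k$.

The posterior density of $h=\sqrt k(\theta-\theta_0)$ is proportional to
$\Lambda_k(h)\pi_k(\theta_0+h/\sqrt k)$, and the density of
$\mathcal N(I_0^{-1}S_k,I_0^{-1})$ is proportional to $\widetilde\Lambda_k(h)$.
Uniformly on $|h|\le R$, the prior factor converges in probability to
$\pi_{\rm sh}(\gamma_0)\pi_{\rm loc}(0)\pi_{\rm sc}(1)>0$, and
$\log\widetilde\Lambda_k(h)=O_p(1)$. By \eqref{eq:L1}, the two laws conditioned
on $\{|h|\le R\}$ are at total variation distance $o_p(1)$.

Conditioning moves each law, in total variation, by the mass it gives to
$\{|h|>R\}$. For the posterior this mass is at most $e^{-cR^2}$ times the left
side of \eqref{eq:moment}, once $k\ge R^2$. For the normal law it is controlled
by $S_k=O_p(1)$. Both masses tend to zero in probability when $k\to\infty$ and
then $R\to\infty$, which completes the proof. \qed

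\begin{thebibliography}{99}

\bibitem[Bobbia et~al.(2021)]{bdv21}
Bobbia, B., C.~Dombry, and D.~Varron (2021).
The coupling method in extreme value theory.
\emph{Bernoulli} 27, 1824--1850.

\bibitem[B\"ucher and Segers(2017)]{bs17}
B\"ucher, A. and J.~Segers (2017).
On the maximum likelihood estimator for the Generalized Extreme-Value
distribution. \emph{Extremes} 20, 839--872.

\bibitem[Carl et~al.(2025)]{cpr25}
Carl, D.~L., S.~A. Padoan, and S.~Rizzelli (2025).
Asymptotic theory for the likelihood-based block maxima method in time series.
arXiv:2506.17448.

\bibitem[de~Haan and Ferreira(2006)]{dhf06}
de~Haan, L. and A.~Ferreira (2006).
\emph{Extreme Value Theory: An Introduction}. Springer.

\bibitem[de~Haan and Resnick(1996)]{dhr96}
de~Haan, L. and S.~Resnick (1996).
Second-order regular variation and rates of convergence in extreme-value
theory. \emph{Annals of Probability} 24, 97--124.

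\bibitem[Dombry and Ferreira(2019)]{df19}
Dombry, C. and A.~Ferreira (2019).
Maximum likelihood estimators based on the block maxima method.
\emph{Bernoulli} 25, 1690--1723.

\bibitem[Dombry et~al.(2023)]{dpr23}
Dombry, C., S.~A. Padoan, and S.~Rizzelli (2023).
Asymptotic theory for Bayesian inference and prediction: from the ordinary to a
conditional Peaks-Over-Threshold method. arXiv:2310.06720.

\bibitem[Kleijn(2021)]{kleijn21}
Kleijn, B.~J.~K. (2021).
Frequentist validity of Bayesian limits.
\emph{Annals of Statistics} 49, 182--202. arXiv:1611.08444.

\bibitem[Massart(1990)]{massart90}
Massart, P. (1990).
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{Annals of Probability} 18, 1269--1283.

\bibitem[Padoan and Rizzelli(2022)]{pr22}
Padoan, S.~A. and S.~Rizzelli (2022).
Empirical Bayes inference for the block maxima method. arXiv:2204.04981.
Journal version: \emph{Bernoulli} 30 (2024), 2154--2184.

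\bibitem[Pickands(1975)]{pickands75}
Pickands, J., III (1975).
Statistical inference using extreme order statistics.
\emph{Annals of Statistics} 3, 119--131.

\bibitem[Pitman(1939)]{pitman39}
Pitman, E.~J.~G. (1939).
The estimation of the location and scale parameters of a continuous population
of any given form. \emph{Biometrika} 30, 391--421.

\bibitem[van~der Vaart(1998)]{vdv98}
van~der Vaart, A.~W. (1998).
\emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Zhang and Shaby(2021)]{zs21}
Zhang, L. and B.~A. Shaby (2021).
Asymptotic posterior normality of the generalized extreme value distribution.
arXiv:2103.05747.

\end{thebibliography}
\end{document}
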